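# A Universal Similarity Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A case-based reasoner predicts by the similarity-weighted frequency of past outcomes. We ask what she can learn if her similarity function is fixed in advance and never adjusted to the data or the sample size. For finitely many outcomes and a standard Borel space of characteristics, we construct one similarity function on recent histories under which the time-averaged error in her probabilities vanishes almost surely for every stationary process. No Borel similarity function on current characteristics in $[0,1]$ does this, even for i.i.d. data. We then determine the price. With fixed weights on shared recent patterns, a nonincreasing rate $r_T\ge(\log T)^{-2}$ for the expected average squared error is attainable on all finite-alphabet, finite-order Markov chains with positive transitions if and only if $\sum_T r_T/T=\infty$. Finally, in the finite model of Gilboa, Samuelson and Schmeidler with horizon $T$, a fixed positive weight on these analogies, restricted to patterns of length at most $\sqrt T$, lets a reasoner with any prior learn every stationary process.

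## 1 Introduction

To reason by analogy is to expect similar circumstances to be followed by similar outcomes. Gilboa and Schmeidler [13] and Billot, Gilboa, Samet and Schmeidler [6] axiomatize rules of this kind. Each past case votes for its own outcome, with a weight that measures its similarity to the present and does not depend on the other cases in memory.

Gilboa, Samuelson and Schmeidler [12] place such analogies in a common framework with Bayesian and rule-based hypotheses. They show that a reasoner whose prior is sufficiently diffuse ends up relying almost entirely on analogies. Their theorem identifies the mode of reasoning that survives. It does not say whether the survivor can find the truth.

There is reason to doubt that it can. If distant cases keep a share of the vote, the prediction is biased forever. If the closest case takes the vote, the prediction inherits its noise, as in Cover and Hart [8]. The usual remedy is to give up the fixed similarity function. Statisticians shrink a bandwidth as the sample grows, and Gilboa, Lieberman and Schmeidler [11] and Argenziano and Gilboa [2] let the reasoner estimate her similarity function from the data.

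Predictors that learn every stationary process adapt in a similar way. They go back to Bailey [3] and Ornstein [21], and include those of Ryabko [22], Algoet [1], Morvai and Weiss [20], and Biau, Bleakley, Györfi and Ottucsák [5]. These predictors choose a context length from the data or reweight a family of models by past performance. The pattern-matching predictor of Jacquet, Szpankowski and Apostol [14], designed for mixing sources, also chooses its context length from the data.

The closest result we know for a fixed similarity function is due to Devroye, Györfi and Krzyżak [9]. They show that the Hilbert kernel $\|x-x'\|^{-d}$ is weakly consistent for i.i.d. data whose characteristics have a density in $\mathbb R^d$. Under regularity conditions, Mitra and Sire [19] find that its error is of order $1/\log T$. Barzilai, Kornowski and Shamir [4] show that consistency can fail with any other positive exponent. This reasoner must therefore know something substantial about the process before she begins.

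This paper shows that stationarity is all she needs. Section 2 illustrates the idea and Section 3 presents the model. Section 4 constructs a similarity function that learns every stationary process, in the sense of time-averaged error. The same function makes the nearest-neighbor rule, with ties averaged, consistent in this sense. Section 5 gives a necessary and sufficient condition for a rate of learning to be attainable on Markov chains with positive transitions, and then returns to the competition between Bayesian and case-based reasoning. Section 6 discusses the scope of the results. Proofs are in Section 7.

## 2 Toward a Universal Similarity: An Example

The discussion in this section is informal. Suppose that the reasoner observes a sequence of zeros and ones, and finds two periods similar when the same string of outcomes precedes both. If she looks only at strings of length $k$, she misses any dependence at lag $k+1$. She must therefore put weight on strings of unbounded length. Long strings seldom recur, so their weights must be large if they are to matter.

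Now let the data be fair coin tosses. Around period $2^k$, there is a substantial chance that the last $k$ outcomes have exactly one precedent. If strings of length $k$ outweigh shorter ones, she confidently predicts whatever followed that precedent. This happens in a constant fraction of periods, and it happens again for each such $k$.

Suppose instead that the record came divided into paragraphs of at least $m$ symbols. The reasoner compares the current paragraph, as far as she has read it, with the openings of earlier paragraphs. As she reads on, precedents drop out. At some point all the remaining precedents may agree and be wrong. But then none is left, and she falls back on coarser analogies until the next paragraph begins. The mishap occurs at most once in $m$ periods, however much data she has and whatever process generates them.

The data do not come in paragraphs, and a similarity function that ignores dates cannot impose them by the calendar. We therefore use landmarks in the data themselves. We choose them so that they are sparse in every sequence, and we repeat the construction at a succession of scales.

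## 3 The Learning Problem

### 3.1 Observations and Errors

In each period $t=0,1,\dots$ the reasoner sees a characteristic $x_t\in X$ and predicts an outcome $y_t\in Y$. The set $Y$ is finite and contains two distinct outcomes, called $0$ and $1$. The set $X$ is a nonempty standard Borel space, such as a finite set or $\mathbb R^d$. Write $z_t=(x_t,y_t)$ and
$$h_t^*=(z_0,\dots,z_{t-1},x_t).$$

The data have a stationary law $P$, unknown to the reasoner. Let $p_t^*=P(y_t=\cdot\mid h_t^*)$, and let $p_t\in\Delta(Y)$ be her prediction. Her average error is
$$R_T=\frac1T\sum_{t<T}|p_t-p_t^*|^2,$$
where $|\cdot|$ is the Euclidean norm. Each summand is at most 2.

**Definition 1** *The reasoner* learns *$P$ if $R_T\to0$ $P$-almost surely.*

No predictor has $|p_t-p_t^*|\to0$ almost surely for all stationary $P$ ([3, 22]), which is why the error is averaged. Since $R_T$ is bounded, learning implies $ER_T\to0$.

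### 3.2 Analogical Models

A *pattern of length $k\ge0$* specifies each of the last $k$ outcomes, and specifies a Borel set for each of the last $k$ characteristics and for the current one. It *occurs at $t$* if $t\ge k$ and $(z_{t-k},\dots,z_{t-1},x_t)$ meets these specifications.

**Definition 2** *An* analogical model *is a collection of patterns $F$, finitely many of each length, with weights $g(F)\in(0,\infty)$. Its similarity function and predictions are*
$$s(h_i^*,h_t^*)=\sum_{F\text{ occurs at } i\text{ and }t}g(F),\qquad p_t(y)=\frac{\sum_{i<t}s(h_i^*,h_t^*)\mathbf 1_{\{y_i=y\}}}{\sum_{i<t}s(h_i^*,h_t^*)}.\tag{1}$$
*The prediction is uniform if the denominator is zero.*

These are the higher-level analogies proposed in [12, Section 4.5], without decay of memory. To see the connection, let $A_{i,t,F}$ be the hypothesis "if $F$ occurs at $i$ and at $t$, then $y_i=y_t$," and give it weight proportional to $g(F)$. It restricts the current outcome only in period $t$, and only if $F$ occurs in both periods. Adding the weights of the unrefuted and relevant hypotheses, as in [12], gives (1).

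The weights depend neither on dates nor on the size of the database. Because a pattern specifies every outcome in its span, it cannot be padded with unrestricted periods so as to reveal the date.

## 4 Learning by Analogy

### 4.1 Two Obstacles

The two most familiar kinds of similarity do not suffice. The first compares current characteristics only.

**Proposition 1** *Let $X=[0,1]$, and let $s:X\times X\to[0,\infty)$ be any Borel function. If predictions are given by (1) with similarities $s(x_i,x_t)$, then there is an i.i.d. process with $\limsup_T ER_T>0$.*

The process has nonatomic characteristics, so the proposition also covers kernels that are infinite on the diagonal, such as the Hilbert kernel.

The second kind compares recent histories, but records only how far back they agree.

**Proposition 2** *Let $|X|=1$ and $|Y|\ge3$, and suppose that the weight of a string of outcomes depends only on its length. Then there is a stationary Markov chain of finite order that the model does not learn.*

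### 4.2 The Main Result

**Theorem 1** *There is an analogical model, with a strictly positive similarity function, that learns every stationary process on $X\times Y$. A reasoner who uses the same similarity function, but predicts by the frequency of outcomes among the most similar past cases only, also learns every stationary process.*

No ergodicity, mixing or smoothness is assumed. In particular, $P$ may be the prior of a Bayesian reasoner. Every Bayesian with a stationary prior is therefore certain that this one case-based reasoner will come to share her predictions, on average over time.

Together with Proposition 1, the theorem has a surprising implication. When data are i.i.d., the observations just before a case say nothing about its outcome. Yet a fixed similarity function on $[0,1]$ that ignores them fails on some i.i.d. process, and one that attends to them can succeed on all.

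### 4.3 The Construction

Fix an alphabet with $d\ge2$ letters. A *dictionary* is a finite set of words such that every left-infinite sequence ends with exactly one of them. A word is *ambiguous* in a finite sequence if two of its occurrences are followed by different letters.

Given an integer $m\ge1$, put
$$\ell=md^{2m},\qquad n=2\ell+2m.$$
A *block* is a word of length $2m$. It is *aperiodic* if it has no period $p\le m$. Let $\mathcal E$ be any dictionary whose words have length at least $n$, for example the set of all words of length $n$.

The *window* of a left-infinite sequence consists of its last $n$ letters. Define the *context* of the sequence as follows.

- If the window contains no aperiodic block, the context is the window.
- Otherwise, find the last occurrence of the lexicographically least aperiodic block in the window, and call its first position the *anchor*. The context consists of the word of $\mathcal E$ that ends just before the anchor, followed by everything from the anchor on.

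Every context contains its window. A sequence that ends with a given context therefore has the same window, the same anchor if there is one, and the same context. Hence the contexts form a dictionary, denoted $\mathcal D(m,\mathcal E)$.

**Lemma 1** *In any sequence of $T$ letters, at most $7T/m$ words of $\mathcal D(m,\mathcal E)$ are ambiguous.*

Selecting the least block in a window is the winnowing device of Schleimer, Wilkerson and Aiken [23]. Related devices are Krieger's markers [18] and the synchronizing sets of Kempa and Kociumaka [16]. Letting a context grow from the start of a phrase recalls the Lempel–Ziv predictor of Feder, Merhav and Gutman [10]. Their phrases depend on the whole database, whereas our dictionary is fixed in advance.

Now choose successively finer finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $X$ that generate its $\sigma$-field. *Stage $j$* reads each observation as a letter of $\Pi_j\times Y$ and uses a dictionary $\mathcal D_j=\mathcal D(m_j,\mathcal E_j)$, with window length $n_j$. A stage-$j$ pattern consists of a word of $\mathcal D_j$ and a cell of $\Pi_j$ for the current characteristic. Let $D_j$ be the number of these patterns, $K_j$ their greatest length, and $B_j=D_j+K_j$. With $B_0=1$, choose the $m_j$ successively so that
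$$m_j\ge7j^2|\Pi_j|,\qquad n_j\ge B_{j-1}^2.\tag{2}$$

Stage 0 consists of the pattern of length zero that always occurs, with weight $G_0=1$. For $j\ge1$, every stage-$j$ pattern has weight
$$G_j=\gamma_j\sum_{i<j}G_i,\qquad\text{where }\gamma_j\ge j^2B_j.\tag{3}$$
We prove Theorem 1 for every such choice of $\mathcal E_j$, $m_j$ and $\gamma_j$. The next section uses this freedom.

## 5 The Price of a Fixed Similarity

### 5.1 Bias vs. Anecdotes

A *positive Markov chain* is a stationary Markov chain of some finite order on $X'\times Y$, where $X'\subset X$ is finite, all of whose transition probabilities on $X'\times Y$ are positive. Call period $t$ *anecdotal* if the denominator in (1) is positive and a single past case supplies at least three quarters of it.

**Proposition 3** *For every analogical model there is a positive Markov chain, with $p_t^*(y)\le0.6$ for all $t$ and $y$, such that*
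$$\liminf_{t}E|p_t-p_t^*|^2>0\qquad\text{or}\qquad\sum_{t\ge1}\frac{P(t\text{ is anecdotal})}{t}=\infty.$$

A reasoner who avoids lasting bias must thus keep running the risk of being carried away by one precedent. The mechanism resembles the behavior of i.i.d. sums with infinite mean, in which a single term repeatedly dominates all its predecessors (Kesten [17]).

### 5.2 Attainable Rates

The bound in Proposition 3 is sharp.

**Theorem 2** *Let $(r_T)_{T\ge3}$ be nonincreasing, with $r_T\ge(\log T)^{-2}$. The following are equivalent.*

*(i) $\sum_T r_T/T=\infty$.*

*(ii) Some analogical model has $ER_T=O(r_T)$ for every positive Markov chain.*

*(iii) Some analogical model satisfies (ii) and learns every stationary process.*

*The constant in $O(r_T)$ may depend on the chain.*

Thus $1/\log T$ and $1/(\log T\log\log T)$ are attainable, and $1/(\log T)^{1+\epsilon}$ is not, for any $\epsilon>0$. Learning all stationary processes costs nothing in the rate on positive Markov chains.

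For comparison, let $X$ be finite. A single Bayesian mixture has relative entropy $O(\log T)$, over $T$ observations, from each Markov chain of finite order (Ryabko [22]). By the chain rule and Pinsker's inequality it has $ER_T=O(T^{-1}\log T)$. A fixed similarity function therefore turns a nearly linear speed of learning into a logarithmic one.

### 5.3 Analogies in Competition with a Prior

Let $X$ be finite, and fix $\varepsilon\in(0,1)$ and an analogical model. For each horizon $T$, let $Q_T$ be any prior on $(X\times Y)^T$. Define weights $\phi_T$ as follows. Each Bayesian hypothesis $\{\omega\}$ receives $(1-\varepsilon)Q_T(\omega)$. The remaining weight $\varepsilon$ is divided, in proportion to $g(F)$, among the hypotheses $A_{i,t,F}$ with $i<t<T$ and $F$ of length at most $\sqrt T$.

As in [12, equation (4)], the probability assigned to an outcome is proportional to the weight of the unrefuted and relevant hypotheses that allow it. The *Bayesian share* in period $t$ is the fraction of the total relevant weight that comes from Bayesian hypotheses.

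**Theorem 3** *Let $X$ be finite. The model of Theorem 1 can be chosen so that the following hold for every $\varepsilon$, every sequence $(Q_T)$ and every stationary $P$.*

*(a) The average error $R_T$ of the predictions of $\phi_T$ tends to zero almost surely.*

*(b) If $P$ is ergodic with positive entropy rate, then for every $\alpha\in(0,1)$ the largest Bayesian share in periods $\alpha T\le t<T$ tends to zero almost surely.*

Part (b) is an almost-sure counterpart of [12, Theorem 1] that places no restriction on the prior. Part (a) adds that the shift of credence is safe in the long run. However poor the prior, the exclusion of refuted hypotheses leads this reasoner to correct predictions on average.

## 6 Discussion

### 6.1 What Is Held Fixed

The lower bound in Theorem 2 concerns the models of Definition 2. The framework of [12] also allows weights that depend on dates, and its Proposition 1 shows that unrestricted weights can reproduce any predictor. Theorem 2 measures the cost of judging a shared pattern in the same way whenever it is met.

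### 6.2 Limits of the Results

The stages in (2) and the weights in (3) grow very fast. We offer the construction as an existence result, without claiming that it is practical or that it describes human judgments of similarity.

Lemma 1 holds for every sequence, but Theorem 1 uses stationarity. It is therefore consistent with the observation in [12, Section 5.4] that case-based reasoning can miss a trend. In a stationary world, analogies alone suffice for learning, and what other modes of reasoning can add is speed.

## 7 Appendix: Proofs

Throughout, $e_t\in\Delta(Y)$ is the point mass at $y_t$.

### 7.1 Proof of Lemma 1

Let the sequence be $u_0,\dots,u_{T-1}$. We may assume $T>n$, since otherwise no context is ambiguous.

*Contexts without an anchor.* A block with a period at most $m$ is determined by its first $2m-1$ letters $v_1\dots v_{2m-1}$. Indeed, suppose $va$ and $vb$ have periods $p,p'\le m$. If $p=p'$, then $a=b$. Otherwise $p+p'\le2m-1$, and
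$$a=v_{2m-p}=v_{2m-p-p'}=v_{2m-p'}=b.$$
A window with no aperiodic block is thus determined by its first $2m-1$ letters. There are at most $d^{2m}=\ell/m\le T/m$ such windows.

*The number of anchors.* The blocks in a window start at $2\ell+1$ consecutive positions. So if $\alpha$ is the anchor of some window, its block is least among the aperiodic blocks starting in $[\alpha-\ell,\alpha]$, or least among those starting in $[\alpha,\alpha+\ell]$.

Consider the anchors of the first kind in an interval of $\ell$ positions. From left to right their blocks are nonincreasing, and there are fewer than $d^{2m}$ strict decreases. Two occurrences of one aperiodic block start more than $m$ positions apart. Hence there are at most $d^{2m}+\ell/m=2\ell/m$ such anchors. The same holds for the second kind. Since $T>2\ell$, the sequence is covered by at most $3T/(2\ell)$ intervals, and it has at most $6T/m$ anchors.

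*One ambiguous context per anchor.* Let $v$ be an ambiguous context with an anchor. Mark its first occurrence that is followed by a letter $a$ different from the letter that followed its first occurrence. The word $va$ appears there for the first time.

Suppose that the marked occurrences of two distinct contexts $v$ and $v'$ have their anchors at the same position. They begin with the same word of $\mathcal E$, so they start at the same position. If $v$ is the shorter, then $va$ is a prefix of $v'$. But $v'$ has an earlier occurrence, and then so does $va$, a contradiction.

There are thus at most $6T/m$ ambiguous contexts with an anchor, and $7T/m$ in all. ■

### 7.2 Proof of Theorem 1

At most one stage-$j$ pattern occurs at $t$, and exactly one does if $t\ge K_j$. Let $N_t^j$ be the number of its earlier occurrences, with $N_t^j=0$ if no such pattern occurs. If $N_t^j\ge1$, let $p_t^j$ be the frequency of outcomes at these occurrences. Then $p_t$ is the average of the $p_t^j$ with weights $G_jN_t^j$.

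**Step 1: Only two stages matter.** For large $T$, let $J=J(T)$ be the largest $j$ with $B_j^2\le T$. Then $J\to\infty$. By (2), $T<B_{J+1}^2\le n_{J+2}$, so no pattern of a stage above $J+1$ occurs before $T$.

Let $\sigma_t$ be the share of stages below $J$ in $p_t$, with $\sigma_0=1$. By (3),
$$\sigma_t\le\frac{T}{\gamma_JN_t^J}\quad\text{if }N_t^J\ge1.\tag{4}$$
The number of periods $t<T$ with $N_t^J<T/(JB_J)$ is at most
$$K_J+D_J\Big(\frac{T}{JB_J}+1\Big)\le\sqrt T+\frac TJ.$$
In the other periods $\sigma_t\le1/J$. Hence $\sum_{t<T}\sigma_t=o(T)$. Writing $S_j=\{t<T:N_t^j\ge1\}$, convexity gives
$$TR_T\le2\sum_{t<T}\sigma_t+\sum_{j=J}^{J+1}\sum_{t\in S_j}|p_t^j-p_t^*|^2.\tag{5}$$

Two periods that share a stage-$j$ pattern share a pattern of every lower stage, since $n_j\ge K_{j-1}$ and the partitions are nested. The nearest-neighbor reasoner therefore predicts $p_t^j$ for the largest $j$ with $N_t^j\ge1$. For her, (5) holds with $\sigma_t=\mathbf 1_{\{N_t^J=0\}}$, whose sum is at most $B_J\le\sqrt T$. The remaining steps cover both reasoners.

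**Step 2: A bound for one stage.** Let $M_F$ be the number of occurrences of $F$ before $T$. Call $F$ *mixed* if they do not all have the same outcome. Put
$$\Lambda_j=2\sum_{F\text{ mixed, of stage }j}(1+\log M_F).$$
We claim that if $f_t\in\Delta(Y)$ is a function of the stage-$j$ pattern at $t$, then
$$\sum_{t\in S_j}\big(|e_t-p_t^j|^2-|e_t-f_t|^2\big)\le\Lambda_j.\tag{6}$$

An unmixed pattern contributes at most zero, since $p_t^j=e_t$ at its repetitions. For a mixed pattern we use the usual follow-the-leader calculation (see [7, Chapter 3]). Let $a_1,\dots,a_M$ be the values of $e_t$ at its occurrences, and let $\bar a_i$ be the mean of the first $i$. For any $f$,
$$\sum_{i=2}^M\Big(1-\frac1i\Big)|a_i-\bar a_{i-1}|^2=\sum_{i=1}^M|a_i-\bar a_M|^2\le\sum_{i=1}^M|a_i-f|^2.$$
The pattern thus contributes at most $|a_1-f|^2+\sum_{i=2}^M2/i\le2(1+\log M)$. This proves (6).

The word of a mixed pattern is ambiguous. By Lemma 1 and (2), there are at most $7|\Pi_j|T/m_j\le T/j$ mixed patterns. Since $1+\log M\le\log j+M/j$ and $\sum_FM_F\le T$,
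$$\Lambda_j\le2T\,\frac{1+\log j}{j}.\tag{7}$$

For any vectors $p$ and $f$,
$$|p-p_t^*|^2=|f-p_t^*|^2+\big(|e_t-p|^2-|e_t-f|^2\big)+2\langle e_t-p_t^*,\,p-f\rangle.\tag{8}$$
Combining this with (6) yields
$$\sum_{t\in S_j}|p_t^j-p_t^*|^2\le\sum_{t\in S_j}|f_t-p_t^*|^2+\Lambda_j+W_j,\tag{9}$$
where $W_j=2\sum_{t\in S_j}\langle e_t-p_t^*,p_t^j-f_t\rangle$.

For a nonrandom function $f$ of the pattern, $W_j$ is a sum of $T$ martingale differences bounded by 4. By Azuma's inequality, $P(|W_j|>T^{2/3})\le2\exp(-T^{1/3}/32)$. The Borel–Cantelli lemma gives $|W_J|+|W_{J+1}|=o(T)$ almost surely.

**Step 3: Approximating the truth.** Extend $P$ to a two-sided stationary process, with shift $\Theta$ and invariant $\sigma$-field $\mathcal I$. Fix $k$. Let $f_t^k$ be the conditional law of $y_t$ given the stage-$k$ letters of $z_{t-k},\dots,z_{t-1}$ and the $\Pi_k$-cell of $x_t$. For $j\ge k$, this is a fixed function of the stage-$j$ pattern at $t$.

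Let $\zeta_t=P(y_0=\cdot\mid z_{-t},\dots,z_{-1},x_0)$, so that $p_t^*=\zeta_t\circ\Theta^t$. By martingale convergence, both $\zeta_t$ and $f_0^k$ tend almost surely to the law of $y_0$ given $x_0$ and the whole past. Hence
$$\Xi_k=\sup_{t\ge k}|f_0^k-\zeta_t|^2\to0\quad\text{almost surely}.$$
For $t\ge k$ we have $|f_t^k-p_t^*|^2\le\Xi_k\circ\Theta^t$. By (5), (7), (9) and the ergodic theorem,
$$\limsup_TR_T\le2E[\Xi_k\mid\mathcal I]\quad\text{almost surely}.$$
The right side tends to zero as $k\to\infty$, by bounded convergence. ■

### 7.3 Proof of Proposition 1

A Borel function on $[0,1]^2$ has a continuous restriction to a comeager set. By Mycielski's theorem, every comeager subset of $[0,1]^2$ contains all pairs of distinct points of some Cantor set (Kechris [15, Theorems 8.38 and 19.1]). So there is a Cantor set $K$ such that $s$ is continuous on $K^2$ off the diagonal.

*Case 1: $s$ is bounded off the diagonal of $U^2$, for some nonempty clopen $U\subset K$.* Draw the characteristics from a nonatomic law $\mu$ on $U$. If $\iint s\,d\mu\,d\mu=0$, predictions are almost surely uniform, and we take $y_t\equiv0$.

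Otherwise there is a rational interval $V$ such that $s$ has positive integral over $V^c\times V$, since these countably many rectangles cover the complement of the diagonal. Let $y_t=0$ if $x_t\in V$, and $y_t=1$ otherwise. By the law of large numbers, the probability assigned to outcome 1 at $x$ converges to
$$\int_{V^c}s(x',x)\,\mu(dx')\Big/\int s(x',x)\,\mu(dx')$$
whenever the denominator is positive. This limit is positive on a subset of $V$ of positive measure, so $\liminf ER_T>0$.

*Case 2: there is no such $U$.* We construct nonempty clopen sets $U_b\subset K$, indexed by binary words, starting from $U_\varnothing=K$. Given the disjoint sets with $|b|=k$, let $M_k$ be the maximum of $s$ over pairs lying in different sets, with $M_0=0$. By unboundedness and continuity, each $U_b$ contains disjoint nonempty clopen sets $U_{b0},U_{b1}$ of diameter at most $2^{-k}$ such that
$$s>6\cdot2^kM_k\quad\text{on }U_{b1}\times U_{b0}.$$
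Draw the characteristics from the law with $\mu(U_b)=2^{-|b|}$, and let outcomes be uniform and independent of them.

Let $k\ge1$ and $2^k\le t<2^{k+1}$. Consider the event that $x_t\in U_{b0}$ for some $b$ of length $k$, that exactly one earlier characteristic lies in $U_b$, and that it lies in $U_{b1}$. Its probability is
$$\tfrac12\,t\,2^{-k-1}(1-2^{-k})^{t-1}\ge\tfrac1{64}.$$
On this event one case has at least three quarters of the weight, so $|p_t-p_t^*|\ge1/4$. Thus $ER_{2^{k+1}}\ge2^{-11}$ for all $k\ge1$. ■

### 7.4 Two Lemmas on Markov Chains

Take a positive Markov chain to be two-sided, and write $\pi(w)$ for the probability of a word $w$. The positive constants $c$ and $C$ depend on the chain and may change from line to line.

**Lemma 2** *There are $C<\infty$ and $\delta,\lambda\in(0,1)$ such that the following hold conditionally on any non-null event determined by finitely many other dates.*

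*(a) A given interval carries the word $w$ with probability between $\pi(w)/C$ and $C\pi(w)$.*

*(b) Any $l$ given dates carry given letters with probability between $\delta^l$ and $\lambda^l$.*

**Proof.** Let $q\ge1$ be an order of the chain and $\delta_0$ its least transition probability. The ratio $\pi(uv)/(\pi(u)\pi(v))$ lies in $[\delta_0^q,\delta_0^{-q}]$, since only the first $q$ conditional probabilities of $v$ are affected by $u$. So $\pi(uwv)$ is within a factor $\delta_0^{-2q}$ of $\pi(u)\pi(w)\pi(v)$. Summing over $w$ and dividing gives (a) for events that specify $u$ and $v$, and hence for their disjoint unions. One-letter words give a lower bound $\delta$ for each letter, and so an upper bound $\lambda=1-\delta$. The chain rule gives (b). ■

By successive conditioning, (b) also implies that for every $p\ge1$,
$$P(l\text{ given consecutive letters repeat those }p\text{ dates earlier})\le\lambda^l.\tag{10}$$

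Now let the characteristic be constant. An analogical model then amounts to finite weights $g(w)\ge0$ on words over $Y$. To study period $t$, shift time so that the data are $y_{-t},\dots,y_{-1}$. Put
$$w_k=y_{-k}\dots y_{-1},\quad \pi_k=\pi(w_k),\quad g_k=g(w_k),\quad\Gamma_k=\sum_{l\le k}g_l\pi_l,\quad\Delta_k=\frac{g_k\pi_k}{\Gamma_k},$$
with $\Delta_k=0$ if $g_k=0$. Call a lag $i\ge1$ an *$l$-match* if $i+l\le t$ and the interval $[-i-l,-i-1]$ carries $w_l$. The case at lag $i$ has weight $\sum g_l$, summed over the $l$ for which it is an $l$-match.

**Lemma 3** *For a positive Markov chain with constant characteristic, there are constants $c,\eta>0$ and $k_0$, and events $H_k$ with $\sum_kP(H_k^c)<\infty$, such that for every $t$*
$$P(t\text{ is anecdotal})\ge ct\sum_{k\ge k_0}E\Big[\pi_k\,\mathbf 1_{H_k}\,\mathbf 1\{\pi_k^{-1/2}\le t\le\eta\Delta_k/\pi_k\}\Big].$$

**Proof.** Choose $\theta\in(0,1)$ with $\delta^\theta\ge\lambda^{1/4}$. Put $l_0=\lfloor\theta k\rfloor$ and $l_1=\lfloor l_0/4\rfloor$. Let $H_k$ be the event that no word of length $l_1$ appears twice in $w_{k+1}$. By (10), $P(H_k^c)\le(k+1)^2\lambda^{l_1}$, which is summable.

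Fix a large $k$ and a value of $w_{k+1}$ for which $H_k$ holds and $\pi_k^{-1/2}\le t\le\eta\Delta_k/\pi_k$. Then $t\ge\lambda^{-k/2}\ge8(k+1)$, and
$$t\pi_l\ge\lambda^{-k/4}\ge k\qquad\text{for }l\le l_0.$$
Choose a letter $a\ne y_{-k-1}$. For $i\in[t/4,t/2]$, let $E_i$ be the event that $[-i-k-1,-i-1]$ carries $aw_k$. On $E_i$, lag $i$ is a $k$-match but not a $(k+1)$-match. By Lemma 2, $P(E_i\mid w_{k+1})\ge c\pi_k$.

Condition on $w_{k+1}$ and $E_i$, which specify two *known* intervals. Call a match at a lag $i'\ne i$ *free* if its interval misses both. There are three kinds of $l$-matches with $l\le k$ at lags other than $i$.

1. The expected number of free $l$-matches is at most $Ct\pi_l$, by Lemma 2(a).
2. If $l\le l_0$, at most $2(k+l)\le4t\pi_l$ matches are not free.
3. Suppose that $l_0<l\le k$ and some $l$-match, at lag $i'$, is not free. Then there is an interval $U\subset[-k,-1]$ of $l_0$ dates such that $U-i'$ meets a known interval and carries the same word as $U$. There are at most $4k^2$ possible pairs $(U,i')$. Since $i'\notin\{0,i\}$ and $H_k$ holds, $U-i'$ can share at most $l_1$ dates with each known interval. At least $l_0/2$ unknown letters are therefore prescribed. The probability of any match of this kind is at most $4k^2\lambda^{l_0/2}$.

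Among matches of the first two kinds, the expected number of $k$-matches is at most $Ct\pi_k\le C\eta$. The expected weight of those of length below $k$ is at most $Ct\Gamma_k\le C\eta g_k$.

Take $\eta$ small and $k_0$ large. By Markov's inequality, with conditional probability at least $1/2$, lag $i$ is the only $k$-match and all other cases together weigh at most $g_k/3$. The period is then anecdotal. These events are disjoint for distinct pairs $(k,i)$, because they identify the longest match and its lag. There are at least $t/5$ choices of $i$, and the lemma follows by summing. ■

### 7.5 Proof of Proposition 3

Keep the characteristic constant. If $g\equiv0$, predictions are uniform, and any slightly non-uniform i.i.d. process gives the first alternative.

Otherwise choose a word $\bar v$ with $g(\bar v)>0$. Define a chain of order $|\bar v|+1$ as follows. After the word $0\bar v$, outcome 0 has probability $p^\circ=1/|Y|+1/10$, and the other outcomes share the rest equally. After any other word of that length, the outcome is uniform.

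*Case 1: $\Gamma_\infty=\infty$ with positive probability.* On that event $\sum_k\Delta_k=\infty$, since $1-\Delta_k=\Gamma_{k-1}/\Gamma_k$ once $\Gamma_k>0$. Divide the inequality of Lemma 3 by $t$ and sum over $t$. This gives
$$\sum_t\frac{P(t\text{ is anecdotal})}{t}\ge c\sum_{k\ge k_0}E\big[\mathbf 1_{H_k}(\eta\Delta_k-\pi_k^{1/2}-\pi_k)\big].$$
The right side is infinite, because $\pi_k\le\lambda^k$, $\Delta_k\le1$ and $\sum_kP(H_k^c)<\infty$.

*Case 2: $\Gamma_\infty<\infty$ almost surely.* Let $N_l$ be the number of $l$-matches, and $N_l(0)$ the number of these with outcome 0. For each fixed $l$, the ergodic theorem gives $N_l/t\to\pi_l$ and $N_l(0)/t\to\pi(w_l0)$.

To control long patterns, put
$$k=\Big\lceil\frac{2\log t}{\log(1/\lambda)}\Big\rceil,\qquad l_0=\Big\lfloor\frac{\log t}{2\log(1/\delta)}\Big\rfloor.$$
By (10), with probability tending to one there is no $k$-match, and no $l_0$-match at a lag below $k$. For $l\le l_0$ and large $t$, lags below $k$ supply at most $k\le\sqrt t\le t\pi_l$ matches. Given $w_k$, the expected number of $l$-matches at lags $k$ or more is at most $Ct\pi_l$, for each $l<k$. The conditional Markov inequality therefore gives, for all $L$ and $\xi>0$,
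$$\limsup_tP\Big(\sum_{l>L}g_lN_l>\xi t\Big)\le E\min\{1,\,C(\Gamma_\infty-\Gamma_L)/\xi\}.$$
The right side tends to zero as $L\to\infty$.

Consequently, on the event that the past ends with $0\bar v$,
$$p_t(0)\to\frac{\sum_lg_l\,\pi(w_l0)}{\sum_lg_l\,\pi(w_l)}\quad\text{in probability}.$$
Each ratio $\pi(w_l0)/\pi(w_l)$ is at most $p^\circ$. The inequality is strict for $w_l=\bar v$, which has positive weight. The limit is thus below the true probability $p^\circ$, and $\liminf_tE|p_t-p_t^*|^2>0$. ■

### 7.6 Proof of Proposition 2

We may assume $g\not\equiv0$. First let outcomes be fair coin tosses on $\{0,1\}$, and apply Lemma 3 on this smaller alphabet. Here $\pi_k=2^{-k}$, and $\Delta_k$ is not random.

Suppose $\Delta_k\ge\xi>0$ for infinitely many $k$. For large such $k$, put $T=\lfloor\eta\xi2^k\rfloor$. Every period in $[T/2,T)$ is anecdotal with probability bounded away from zero, so the coin is not learned.

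Otherwise $\Delta_k\to0$. Then $\Gamma_k=e^{o(k)}$, and $g_k\le2^ke^{o(k)}$. Now use the chain of Section 7.5. Since $|Y|\ge3$, its transition probabilities are below $0.44$. For this chain $\sum_kg_k\pi_k<\infty$, and Case 2 of that proof shows that it is not learned. ■

### 7.7 Proof of Theorem 2

Clearly (iii) implies (ii). For the chain of Proposition 3, an anecdotal period has $|p_t-p_t^*|\ge0.15$. Under either alternative, therefore,
$$\sum_T\frac{ER_T}{T}=\sum_tE|p_t-p_t^*|^2\sum_{T>t}\frac1{T^2}\ge\sum_t\frac{E|p_t-p_t^*|^2}{t+1}=\infty.$$
So (ii) implies (i).

Now assume (i). We choose the dictionaries $\mathcal E_j$ so that, for any $T$, the current context is unlikely to have probability near $1/T$. Its length will be drawn by a lottery whose fair bits are extracted from the data, by a variant of von Neumann's method [24].

**Step 1: The model.** Put $\rho(a)=r_{\lceil e^a\rceil}$ for $a\ge1$. This function is nonincreasing, and $\rho(a)\ge(a+1)^{-2}$. Grouping the terms in (i) shows that $\sum_k\rho(jk)=\infty$ for each $j$.

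Fix a stage $j$, and write $n=n_j$. For $k\ge2n$, let $b_k$ be the least positive integer with $2^{-b_k}\le\rho(jk)$. The $b_k$ are nondecreasing, $b_k\le1+2\log_2(jk+1)$, and $\sum_k2^{-b_k}=\infty$. Each partial sum is a multiple of the next term, so $\sum_{k=2n}^{\bar k}2^{-b_k}=1$ for some $\bar k$. By Kraft's equality there are binary words $\kappa_k$ of length $b_k$, for $2n\le k\le\bar k$, such that every binary word of length at least $b_{\bar k}$ begins with exactly one of them.

Given a left-infinite sequence, skip its last $n$ letters and divide the rest, going backward, into *slots* of length $\nu=3j+3$. A slot yields a bit if its $\Pi_j$-cell is constant and its outcomes are
$$0^j\,1\,0^j\,11\,0^j\quad(\text{bit }0)\qquad\text{or}\qquad0^j\,11\,0^j\,1\,0^j\quad(\text{bit }1).$$
Let $\beta_k$ list, going backward, the bits of the slots that lie within the last $k$ letters.

Stop at the least $k\ge2n$ such that either $|\beta_k|<b_k$ or $\beta_k$ begins with $\kappa_k$. This happens by $\bar k$. Indeed, if bits never run short, then $\beta_{\bar k}$ begins with some $\kappa_k$, and so does its prefix $\beta_k$. Whether we stop at $k$ depends only on the last $k$ letters, so the words at which we stop form a dictionary $\mathcal E_j$.

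Choose the $m_j$ as in (2), and then set $\gamma_j=B_{j+1}^4$. This satisfies (3), so the model learns every stationary process.

**Step 2: Reduction to the probability of the context.** Fix a positive Markov chain. Take $T$ large, so that $J$ exceeds the order of the chain and $\Pi_J$ separates the points of $X'$. Let $j\in\{J,J+1\}$. We may identify stage-$j$ letters with the letters of the chain. The constants below do not depend on $j$ or $T$.

By (4), $\sigma_t\le1/T$ whenever $N_t^J\ge1$, so $\sum_t\sigma_t\le\sqrt T+1$. In (9) we may take $f_t=p_t^*$, and $EW_j=0$. By (5), it suffices to show that $E\Lambda_j=O(Tr_T)$.

Let $M_v$ be the number of periods before $T$ whose context is $v$. Then
$$\Lambda_j\le2|X'|\sum_{v\in\mathcal D_j}(1+\log M_v)\mathbf 1_{\{M_v\ge2\}}.$$
If $T\pi(v)\ge1$, Jensen's inequality bounds the expected summand by $2\log(1+T\pi(v))\le2\sqrt{T\pi(v)}$.

If $0<T\pi(v)<1$, bound the summand by $M_v(M_v-1)$. Pairs of disjoint occurrences contribute at most $C(T\pi(v))^2$ in expectation. For overlapping pairs, note that such words have length at least $L=\lceil\log T/\log(1/\delta)\rceil$. By (10), the expected number of overlapping pairs, summed over all these words, is at most
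$$2T\sum_{p\ge1}\lambda^{\max(p,L)}=O(T^{1-c}).$$

Let $v$ now be the stage-$j$ context at date 0 of the two-sided chain, and put $I=-\log\pi(v)$. Since $\mathcal D_j$ is a dictionary, these bounds give
$$\frac{E\Lambda_j}{T}\le C\,E\,e^{-|I-\log T|/2}+O(T^{-c}).\tag{11}$$

**Step 3: The law of $I$ is spread out.** We claim that for all large $j$ and all $a\ge1$,
$$P(a\le I<a+1)\le C\rho(2a).\tag{12}$$

A window with no anchor is determined by its first $2m_j-1$ letters, so the probability of having no anchor is at most $\lambda^{n/2}$. In that event $I\le n\log(1/\delta)$. Its contribution to (12) is therefore at most $e^{-ca}=O(\rho(2a))$.

In the rest of this step all events include the existence of an anchor, and slots are read from the sequence that ends just before it. All slots then lie outside the window. For $2n\le k\le\bar k$, let $v_k$ be the word that begins $k$ letters before the anchor and ends at date $-1$, and put $I_k=-\log\pi(v_k)$. By Lemma 2(b),
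$$I_{k+1}-I_k\ge\log(1/\lambda),\qquad I_k\le2k\log(1/\delta).$$
So at most $C$ values of $k$ have $I_k\in[a,a+1)$, and all of them satisfy $k\ge ca$. The remaining contribution to (12) is at most
$$\sum_{\max(2n,\,ca)\le k\le\bar k}\Big[P(|\beta_k|<b_k)+P\big(\beta_k\text{ begins with }\kappa_k,\ a\le I_k<a+1\big)\Big].\tag{13}$$

Consider the first term. There are at least $k/(4\nu)$ slots. Given the window and the nearer slots, each yields a bit with probability at least $\delta^\nu$. By (2), $k\ge4^{j^2}$, so for large $j$ we have $k\delta^\nu/(4\nu)\ge k^{3/4}\ge2b_k$. The Chernoff bound gives $P(|\beta_k|<b_k)\le\exp(-k^{3/4}/8)$. These terms sum to $O(a^{-2})=O(\rho(2a))$.

For the second term, switch one slot of $v_k$ from bit 0 to bit 1, or back. This preserves the first $j$ letters of $v_k$ and the number of occurrences in $v_k$ of each word of length $j+1$. It therefore preserves $\pi(v_k)$. It also preserves the window and the anchor. Hence, given $|\beta_k|\ge b_k$ and $I_k\in[a,a+1)$, the first $b_k$ bits are uniformly distributed.

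The second term is thus at most $2^{-b_k}P(a\le I_k<a+1)$. Once $jc\ge2$, we have $2^{-b_k}\le\rho(jk)\le\rho(2a)$ throughout (13). Since $\sum_kP(a\le I_k<a+1)\le C$, this proves (12).

**Step 4: Conclusion.** Values $I<\frac12\log T$ contribute at most $T^{-1/4}$ to the expectation in (11). For $a\ge\frac12\log T$ we have $\rho(2a)\le r_T$. Summing (12) over unit intervals against the geometric weights in (11) gives $O(r_T)$. Since $r_T\ge(\log T)^{-2}$, the polynomially small terms are also $O(r_T)$. This proves (iii). ■

### 7.8 Proof of Theorem 3

Let each $\Pi_j$ consist of singletons, let $\mathcal E_j$ contain all words of length $n_j$, and let $\gamma_j=j^2B_j$. Then $K_j\le2n_j$ and $\log B_j=O(n_j)$. Since $n_{j+1}\ge n_j^2$, we also have $\log G_j=O(n_j)$. The patterns of length at most $\sqrt T$ therefore have total weight $e^{O(\sqrt T)}$. So $A_{i,t,F}$ receives weight $c_Tg(F)$, where
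$$c_T\ge\varepsilon e^{-C\sqrt T}.$$

The prediction of $\phi_T$ is a weighted average of two predictions. One is the Bayesian prediction $\hat p_t=Q_T(y_t=\cdot\mid h_t^*)$, with weight $(1-\varepsilon)Q_T(h_t^*)$. The other is the analogical prediction from the retained patterns. For $t\ge1$ its weight is at least $c_T$, because of stage 0.

All patterns of stages up to $J$ are retained, since $K_J\le\sqrt T$. Inequality (5) thus holds for the analogical prediction, and its average error tends to zero almost surely.

Let $\tau$ be the first $t<T$ with $Q_T(h_t^*)<\exp(-T^{2/3})$, and let $\tau=T$ if there is none. For $t\ge\max(\tau,1)$ the Bayesian share is at most $\exp(-T^{2/3})/c_T$, which tends to zero.

Before $\tau$, the Bayesian prediction is accurate on average. If $\tau\ge1$, then $\prod_{t<\tau-1}\hat p_t(y_t)\ge Q_T(h^*_{\tau-1})\ge\exp(-T^{2/3})$. Since $|e_t-\hat p_t|^2\le2(1-\hat p_t(y_t))\le-2\log\hat p_t(y_t)$, it follows that
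$$\sum_{t<\tau}|e_t-\hat p_t|^2\le2T^{2/3}+2.$$
The event $\{t<\tau\}$ is determined by $h_t^*$. Apply (8) with $p=\hat p_t$ and $f=p_t^*$, and use Azuma's inequality as before. This gives $\sum_{t<\tau}|\hat p_t-p_t^*|^2=o(T)$ almost surely. Part (a) follows by convexity.

For (b), put $t=\lceil\alpha T\rceil$ and $h_t=(z_0,\dots,z_{t-1})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Q_T(h_t)\le T^2P(h_t)$ for all large $T$. By the Shannon–McMillan–Breiman theorem, $P(h_t)$ decays exponentially in $t$. Hence $\tau\le\lceil\alpha T\rceil$ for all large $T$, and the bound on the Bayesian share applies. ■
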